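# The Batch Complexity of Implicit Exploration in Finite-Armed Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Joshi and Yağan showed that a structured bandit can be played so that every *non-competitive* arm is pulled only $O(1)$ times, which gives bounded regret when the optimal arm is the only competitive one. Their algorithms adapt after every pull. We determine how far this adaptivity can be reduced when the horizon $T$ is known and the number of batches is capped on every run. For arbitrary mean reward functions, their bounded regret guarantee takes $\kappa\log^*T+O(1)$ batches. Here $\kappa=0$ in a degenerate case, and otherwise $\kappa=2-1/(p+1)$, where $p\le\infty$ is the length of the longest walk in a directed graph on the arms. Pulling every non-competitive arm $O(1)$ times can take more batches. For finite parameter sets with unique optimal arms, we characterize this second constant too, and show that its possible values are exactly $0$ and the rationals in $[1,2]$. The lower bounds are for Gaussian rewards, and the matching algorithms work for sub-Gaussian rewards.

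## 1 Introduction

In the multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and tries to earn nearly as much as the best arm would. In a *structured* bandit, the mean rewards are known functions of a hidden parameter, so samples of one arm can rule out another. Gupta, Joshi and Yağan [1] call this *implicit exploration*. Their UCB-C algorithm builds a confidence set from the most-pulled arm and runs UCB on the arms that are optimal somewhere in that set. Only $C-1$ sub-optimal arms are then pulled $O(\log T)$ times, where $C$ is the number of competitive arms. The others are pulled $O(1)$ times.

Motivating applications include pricing and drug dosage, where decisions can often be revised only a few times. UCB-C revises its decision $T$ times. We ask how few revisions preserve its guarantees, and which features of the reward functions set that number.

The analysis in [1] turns on what the *optimal* arm reveals about the parameter. We find that the number of batches turns on what an arm reveals when it is pulled heavily *by mistake*.

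**Main Contributions.** Throughout, the horizon is known, batches are counted in the worst case, and lower bounds use Gaussian rewards.

1) For every structure, the guarantees of UCB-C can be had with $2\log^*T+3$ batches, and with a smaller coefficient of $\log T$ (Theorem 1).

2) For every structure, we find the number of batches needed for bounded regret at all parameters with $C=1$, up to an additive constant. The coefficient of $\log^*T$ takes exactly the values $0,1,\frac32,\frac53,\frac74,\dots$ and $2$ (Theorem 2 and Section 6). Implicit exploration from a single arm attains it.

3) For finite parameter sets with $C=1$ everywhere, we find the minimax regret for every number $B\ge2$ of batches, up to a factor depending on the structure and the noise level (Theorem 3).

4) For finite parameter sets with unique optimal arms, we find the number of batches needed to pull each non-competitive arm $O(1)$ times. The coefficient is $0$ or a rational in $[1,2]$, and each such value occurs (Theorems 4 and 5).

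## 2 Problem Formulation

### 2.1 System Model

Arm $k\in\{1,\dots,K\}$ gives independent $\sigma$-sub-Gaussian rewards with mean $\mu_k(\theta)$. The set $\Theta$, the functions $\mu_k$ and $\sigma>0$ are known, while $\theta\in\Theta$ is not. We identify a parameter with its vector of means, so $\Theta\subseteq\mathbb R^K$ and $\mu_k$ is the $k$th coordinate. The regret is $\mathrm{Reg}(T)=\sum_k\Delta_kn_k(T)$, where $\Delta_k$ is the gap of arm $k$ and $n_k(T)$ counts its pulls. We write $\Delta_{\min}$ for the smallest positive gap.

Suppose $\theta$ has a unique optimal arm $k^*=k^*(\theta)$. Following [1, Definition 3], arm $k$ is *non-competitive* at $\theta$ if, for some $\epsilon>0$,
$$\mu_k(\lambda)<\mu_{k^*}(\lambda)\quad\text{for all }\lambda\in\Theta\text{ with }|\mu_{k^*}(\lambda)-\mu_{k^*}(\theta)|<\epsilon .$$
The remaining arms, including $k^*$, form the competitive set $\mathcal C(\theta)$. Let $S_k$ be the set of parameters with unique optimal arm $k$ and $\mathcal C(\theta)=\{k\}$, and let $S=\bigcup_kS_k$.

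A *batched policy* knows $T$. Before each batch it decides how often to pull each arm, using earlier batches and private randomness. It *uses $B$ batches* if it makes its $T$ pulls in at most $B$ batches on every run.

Consider a family of policies, one for each $T$, with $\mathbb E_\theta[\mathrm{Reg}(T)]=O(\log T)$ at every $\theta\in\Theta$. We name the two guarantees of [1] as follows.

- **Bounded regret (BR):** $\sup_T\mathbb E_\theta[\mathrm{Reg}(T)]<\infty$ for every $\theta\in S$.
- **Dimension reduction (DR):** $\sup_T\mathbb E_\theta[n_k(T)]<\infty$ whenever $k$ is non-competitive at $\theta$.

DR implies BR, and they coincide if $\Theta=S$.

Put $L_0(T)=T$, $L_{j+1}(T)=\max\{1,\log L_j(T)\}$ and $\log^*T=\min\{j:L_j(T)=1\}$. A guarantee *costs $\kappa\log^*T$ batches* if both of the following hold.

- Some family using $\kappa\log^*T+O(1)$ batches achieves it for all $\sigma$-sub-Gaussian rewards.
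- Every family achieving it for Gaussian rewards of variance $\sigma^2$ needs $\kappa\log^*T-O(1)$ batches.

The additive constants may depend on the structure, on $\sigma$ and on the family.

### 2.2 Connections with Previous Work

**Bounded regret [1–5].** Conditions for bounded regret were given for finite parameter sets in [3], for general structures in [4], and for a known optimal mean and gap in [5]. The guarantee DR is from [1] and its journal version [2]. These works do not limit the number of batches.

**Batched bandits [6–9].** Near-minimax regret without structure takes $\Theta(\log\log T)$ batches [6, 7]. The optimal coefficient of $\log T$ can be reached with a constant expected number of batches [8, 9], but this leaves an $o(\log T)$ term uncontrolled. Our final phase adapts the design of [8, 9]: a pilot sample, a test, and a fallback.

**Limited adaptivity in pure exploration [10, 11].** Sample sizes that grow like a tower of exponentials appear in [10], where $\Theta(\log^*K)$ rounds are needed to find the best of $K$ coins with optimal sample complexity. A recent trade-off of this type is [11]. We borrow the tower schedule. Here $K$ is fixed, and the problem is to find the coefficient of $\log^*T$ for each structure.

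**Identifiability [12, 13].** For finite $\Theta$ with unique optimal arms, $\Theta=S$ says that every instance is self-identifiable in the sense of [12]. Theorem 3 splits this class into an infinite hierarchy. For infinite $\Theta$ we use separation by $F_\sigma$ sets (countable unions of closed sets), which is the testing criterion of Dembo and Peres [13].

### 2.3 Intuitions for the Bounds

Suppose $m$ samples point to arm $k$. The chance of a mistake is $e^{-\Theta(m)}$, so the player can afford $e^{\Theta(m)}$ pulls of $k$ in the next batch. She cannot afford comparably many pulls of the other arms, since they are probably sub-optimal.

Now suppose this large batch refutes $k$. If it also identifies the optimal arm $l$, the next batch can be exponentially larger again. If it leaves two candidates, she must spend a batch choosing between them.

So each step up the tower takes one batch or two. The winner $l$ may be refuted in turn, and the worst run chains together as many two-batch steps as the structure allows. Such runs are rare, but ignoring them is too costly for bounded regret.

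## 3 Proposed Algorithm: Batch-C

### 3.1 The Confusion Graph

Let $\mathcal A=\{k:S_k\ne\emptyset\}$.

**Definition 1** (Confusion graph)**.** *The vertex set is $\mathcal A$. There is an edge $k\to l$ if the sets $\mu_k(S_l)$ and $\mu_k(S\setminus S_l)$ are not contained in two disjoint $F_\sigma$ subsets of $\mathbb R$.*

**Definition 2** (Confusion depth)**.** *The depth $p$ is the largest number of edges in a directed walk, with $p=\infty$ if there is a cycle.*

Let $E_k$ be the closure of $\{\mu_k(\lambda):\lambda\in\Theta,\ k\text{ is not the unique optimal arm at }\lambda\}$. Then $S_k=\{\theta\in\Theta:\mu_k(\theta)\notin E_k\}$. Both $E_k$ and its complement are $F_\sigma$, so the graph has no loops.

The same formula shows that each $S_k$ is $\sigma$-compact if $\Theta$ is. This covers countable $\Theta$ and continuous reward functions on an interval or on $\mathbb R^d$. In that case Definition 1 simplifies to
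$$k\to l\iff\mu_k(\theta)=\mu_k(\lambda)\text{ for some }\theta\in S_l,\ \lambda\in S\setminus S_l.\tag{1}$$

### 3.2 Components of the Algorithm

The algorithm maintains a *leader* $a$, which plays the role of the most-pulled arm in UCB-C. Every empirical mean below is computed from a single batch. We describe the algorithm for large $T$; for the finitely many other horizons it plays arbitrarily in one batch.

**A stage.** A stage has a size $m$, a radius $r$ and a candidate rule. It pulls $a$ exactly $m$ times, obtains the mean $x$, and computes a set $G$ of candidates.

- If $G$ is empty, the leader is unchanged.
- If $G$ has one arm, that arm becomes the leader.
- Otherwise a second batch pulls each arm of $G$ exactly $m$ times, and the empirically best becomes the leader.

**The competitive rule.** As in [1], take $G=\mathrm{Comp}_a(x,r)$, the set of arms that are optimal for some $\lambda\in\Theta$ with $|\mu_a(\lambda)-x|\le r$.

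**The graph rule.** For each non-edge $(k,l)$, including $k=l$, fix disjoint $F_\sigma$ sets containing $\mu_k(S_l)$ and $\mu_k(S\setminus S_l)$. Write them as increasing unions of compact sets $F_n$ and $F'_n$ respectively, with $F_0=F'_0=\emptyset$. Let $n(r)$ be the largest $n\le1/r$ with $\mathrm{dist}(F_n,F'_n)>2r$, where distances to $\emptyset$ are infinite. Then $n(r)\to\infty$ as $r\to0$.

A mean $x$ of arm $k$ *points to* $l$ if $(k,l)$ is a non-edge and $\mathrm{dist}(x,F_{n(r)})\le r$. If the leader's mean points to some arm, $G$ consists of the smallest such arm. Otherwise $G$ is the set of out-neighbours of the leader. Under this rule, a stage with two batches always moves the leader along an edge.

**Warm-up.** Let $J=\log^*T-2$ and $u_i=L_{\log^*T-i}(T)$. Thus $1<u_1\le e$, $u_{i+1}=e^{u_i}\ge u_i+1$ and $u_J=\log\log T$. Run stages $i=1,\dots,J$ with
$$m_i=\lceil u_i^4\rceil,\qquad r_i=1/u_i .$$
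The first leader is arbitrary, and is taken from $\mathcal A$ under the graph rule.

**Final phase.** Let $\tau=\log T$, $m=\lceil\sqrt\tau\rceil$ and $r=\tau^{-1/8}$. The following takes at most seven batches.

1. Run a stage with $m$, $r$ and the competitive rule. Let $a$ be the new leader.
2. Pull $a$ exactly $m$ times, with mean $y_a$. Put $D=\mathrm{Comp}_a(y_a,3r)\setminus\{a\}$.
3. Pull each $k\in D$ exactly $m$ times, with mean $y_k$.
4. Pull $a$ exactly $\lceil\tau^2\rceil$ times, and each $k\in D$ exactly
$$N_k=m+\left\lceil2\sigma^2\tau/\max\{y_a-y_k-5r,\ r\}^2\right\rceil$$
times. Call the means $z_k$. Keep $a$ and the arms of $\mathrm{Comp}_a(z_a,r)$, except those $k\in D$ with $z_k+\sqrt{2\sigma^2\tau/N_k}<z_a-r$.
5. Pull each kept arm $\lceil\tau^2\rceil$ times.
6. Pull the empirically best arm of step 5 until time $T$.

## 4 Regret Analysis and Batch Complexity Bounds

Our first result is an upper bound for all structures. All proofs are in the supplementary material.

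**Theorem 1** (Universal upper bound)**.** *For every $\Theta$, Batch-C with the competitive rule achieves DR using $2\log^*T+3$ batches. At every $\theta$ with a unique optimal arm,*
$$\mathbb E_\theta[\mathrm{Reg}(T)]\le\sum_{k\in\mathcal C(\theta)\setminus\{k^*\}}\frac{2\sigma^2}{\Delta_k}\log T+o(\log T).\tag{2}$$

The corresponding coefficient in [1, Theorem 3] is $8\alpha\sigma^2/\Delta_k$ with $\alpha>3$. The next result gives matching lower and upper bounds for BR.

**Theorem 2** (Cost of bounded regret)**.** *For every $\Theta$, BR costs $\kappa_{\rm BR}\log^*T$ batches, where*
$$\kappa_{\rm BR}=\begin{cases}0&\text{if }|\mathcal A|\le1,\\[2pt] 2-\dfrac1{p+1}&\text{if }|\mathcal A|\ge2,\end{cases}$$
*with $1/\infty=0$. The policies attaining this also satisfy (2).*

Since $\log^*T$ grows very slowly, the role of $p$ is easier to see when the number of batches is fixed.

**Theorem 3** (Regret with a given number of batches)**.** *Let $\Theta$ be finite, with $\Theta=S$ and $|\mathcal A|\ge2$. For $j\ge1$ put*
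$$B_j=2j-\left\lfloor\frac{j-1}{p+1}\right\rfloor .$$
*If $B_j\le B<B_{j+1}$, the minimax regret over $\Theta$ of policies using $B$ batches, with Gaussian rewards, lies between $c_1L_j(T)$ and $c_2L_j(T)$. The constants $c_1,c_2>0$ depend only on $\Theta$ and $\sigma$.*

**Remark 1** (Five batches)**.** *In this setting, the optimal regret with five batches has order $\log\log\log\log T$ if $p=0$, order $\log\log\log T$ if $p=1$, and order $\log\log T$ if $p\ge2$. Assumption 1 of [1], introduced there for UCB-min, gives $p=0$ when it holds at every parameter.*

## 5 A Variant for Dimension Reduction

In this section $\Theta$ is finite and every parameter has a unique optimal arm. For DR, the player may also make heavy use of any arm that is competitive under all plausible parameters. Like UCB-int in [1], our variant therefore uses the samples of all arms.

### 5.1 Levels and Height

Imagine that the rewards in batches $1,2,\dots$ look like those of $\lambda_1,\lambda_2,\dots\in\Theta$. Starting from $\ell_0\equiv0$, define
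$$\begin{aligned}s_b(k)&=1+\min\{\ell_{b-1}(\theta):k\notin\mathcal C(\theta)\},\\ \ell_b(\theta)&=\max\big(\{\ell_{b-1}(\theta)\}\cup\{s_b(k):\mu_k(\theta)\ne\mu_k(\lambda_b)\}\big),\end{aligned}\tag{3}$$
with $\min\emptyset=\infty$. The *level* $\ell_b(\theta)$ measures the evidence against $\theta$ in steps of the tower. The *scale* $s_b(k)$ measures how often arm $k$ may be pulled.

Call a subset of $\Theta$ *ambiguous* if two of its members have different optimal arms. The *height* of $\lambda_1,\dots,\lambda_b$ is the least integer $j$ for which $\{\theta:\ell_b(\theta)\le j\}$ is ambiguous, or $\infty$ if there is none. Let $H(b)$ be the least height of a sequence of length $b$. Levels never decrease, so $H$ is non-decreasing.

### 5.2 The Batch-int Algorithm

Batch-int starts with $\hat\ell\equiv0$. Its warm-up has $\min\{b:H(b)\ge J\}$ batches, each as follows.

1. Put $\hat s(k)=\min\{J,\ 1+\min\{\hat\ell(\theta):k\notin\mathcal C(\theta)\}\}$.
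2. Bring the total number of pulls of each arm $k$ up to $m_{\hat s(k)}$. Let $v_k$ be the point of $\mu_k(\Theta)$ nearest to the mean of all these pulls.
3. Replace $\hat\ell(\theta)$ by the maximum of itself and all $\hat s(k)$ with $\mu_k(\theta)\ne v_k$.

It then runs the final phase of Batch-C. The leader is the optimal arm of a parameter that minimizes $\hat\ell$.

**Theorem 4** (Cost of dimension reduction)**.** *Let $\Theta$ be finite with unique optimal arms. Either $H(b)=\infty$ for large $b$, in which case put $\kappa_{\rm DR}=0$, or $H(b)=b/\kappa_{\rm DR}+O(1)$ for a rational $\kappa_{\rm DR}\in[1,2]$. In both cases DR costs $\kappa_{\rm DR}\log^*T$ batches. Batch-int attains this and satisfies (2).*

**Theorem 5** (Every rational occurs)**.** *Every number in $\{0\}\cup(\mathbb Q\cap[1,2])$ equals $\kappa_{\rm DR}$ for some finite $\Theta$ with unique optimal arms. Each nonzero value occurs for a structure with $\kappa_{\rm BR}=1$.*

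## 6 Examples

The first two examples and the one-point structure realize every value in Theorem 2.

**Inventory with an unknown market size.** Let $K\ge2$, $\theta\in\{1,\dots,K\}$ and
$$\mu_k(\theta)=\min\{k,\ \theta-\tfrac14\}-\tfrac k2 .$$
This is the profit from stocking $k$ units when demand is $\theta-\frac14$. The optimal arm is $\theta$. The mean of arm $k$ identifies $\theta$ if $\theta\le k$, and otherwise shows only that the stock sold out. Hence $\Theta=S$. By (1), $k\to l$ exactly when $k<l$ and $k\le K-2$. So $p=K-2$ and
$$\kappa_{\rm BR}=\kappa_{\rm DR}=2-\frac1{K-1}.$$

**One good arm.** Let $\mu_k(\theta)=\mathbb 1\{k=\theta\}$ for $k,\theta\in\{1,2,3\}$. Again $\Theta=S$. The graph has a cycle, so $\kappa_{\rm BR}=2$. The factor $2$ in Theorem 1 therefore cannot be lowered.

**A cycle of groups.** This is the example behind Theorem 5. Fix a rational $\beta\ge1$ and an integer $n\ge2$ with $n\beta\in\mathbb Z$. Put $q_g=\lceil g\beta\rceil-\lceil(g-1)\beta\rceil\ge1$, with $g$ read modulo $n$.

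Group $\Gamma_g$ consists of parameters $x_{g,0},\dots,x_{g,q_g}$ and a twin $x'$ of each such $x$. Let $\Theta=\bigcup_g\Gamma_g$, and write $W_{g,i}=\{x_{g,0},\dots,x_{g,i}\}$ for $1\le i\le q_g$. The arms of group $g$ are $o_y$ for $y\in\Gamma_g$ and $e_{g,i}$ for $1\le i<q_g$. Choose the means so that:

- $\mu_{o_x}(x)=\mu_{o_x}(x')=1$ and $\mu_{o_{x'}}(x')=3$;
- $\mu_{e_{g,i}}(x')\in(1,2)$ for $x\in W_{g,i}$, and all remaining means lie in $(0,1)$;
- every arm of group $g$ is constant on $W_{g+1,1}$, and $e_{g,i}$ is also constant on $W_{g,i+1}$;
- no arm has any other repeated value.

The optimal arm at $y$ is $o_y$, and
$$\mathcal C(x')=\{o_{x'}\},\qquad\mathcal C(x)=\{o_x,o_{x'}\}\cup\{e_{g,i}:x\in W_{g,i}\}.\tag{4}$$
Appendix C shows that $\kappa_{\rm BR}=1$ and $\kappa_{\rm DR}=1+1/\beta$.

## 7 Concluding Remarks

Implicit exploration never needs more than $2\log^*T+3$ batches, and some three-armed structures need that many up to an additive constant. For bounded regret, the coefficient of $\log^*T$ is set by one longest walk. For dimension reduction on finite parameter sets, it ranges over $0$ and all rationals in $[1,2]$.

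We have not determined the coefficient for dimension reduction when $\Theta$ is infinite and $\Theta\ne S$. There our lower and upper bounds are $\kappa_{\rm BR}$ and $2$. We have also not optimized the dependence of the constants on $K$ and the gaps.

## References

[1] S. Gupta, G. Joshi and O. Yağan. Exploiting correlation in finite-armed structured bandits. Preprint, 2018.

[2] S. Gupta, S. Chaudhari, S. Mukherjee, G. Joshi and O. Yağan. A unified approach to translate classical bandit algorithms to the structured bandit setting. *IEEE J. Sel. Areas Inf. Theory*, 2020. arXiv:1810.08164.

[3] R. Agrawal, D. Teneketzis and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control*, 1989.

[4] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.

[5] S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

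[6] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

[7] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[8] T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. *COLT*, 2021.

[9] X. Ren, T. Jin and P. Xu. Optimal batched linear bandits. *ICML*, 2024.

[10] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[11] Y. Peng and Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245, 2026.

[12] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

[13] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22(1):106–117, 1994.

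# SUPPLEMENTARY MATERIAL

## A Lower Bound

In this appendix rewards are Gaussian with variance $\sigma^2$. A policy is a function of the observed rewards, so it can be run on any mean vector in $\mathbb R^K$. Runs that finish early are padded with empty batches.

**Fact 1** (Towers)**.** *Let $w,c\ge1$, $x_0=0$ and $x_{i+1}=we^{cx_i}$. If $T\le x_{j+1}$, then $L_j(T)\le2cw$.*

*Proof.* For $i\ge1$ we have $2cw\le2cx_i\le e^{cx_i}$. Hence $y_i=2cx_i$ satisfies $y_{i+1}\le e^{y_i}$. Since $T\le y_{j+1}$, we get $L_j(T)\le y_1=2cw$. □

The next lemma reduces both lower bounds to deterministic statements about a single run.

**Lemma 1.** *For each finite $\Xi\subset\mathbb R^K$ there is $c=c(\Xi,\sigma)\ge2$ with the following property. Take any policy using $B$ batches and any $\nu_1,\dots,\nu_B\in\Xi$. Then there is a run, with $N_{b,k}$ pulls of arm $k$ in batch $b$, such that*
$$\sum_{b'\le b}N_{b',k}\le c\,\mathbb E_\theta[n_k(T)]\,e^{cI_{b-1}(\theta)}\qquad\text{for all }\theta\in\Xi,\ k,\ b.\tag{5}$$
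*Here*
$$I_b(\theta)=\sum_{b'\le b}\sum_kN_{b',k}\mathbb 1\{\mu_k(\theta)\ne\mu_k(\nu_{b'})\}.$$

*Proof.* Let $Q$ be the law of the run when batch $b$ is generated with means $\nu_b$. Let $\mathcal F_b$ be generated by the private randomness and the first $b$ batches. Fix $\theta$, and let $Z_b$ be the density of $P_\theta$ with respect to $Q$ on $\mathcal F_b$.

Since $N_{b,k}$ is $\mathcal F_{b-1}$-measurable, $\mathbb E_Q\sum_bZ_{b-1}N_{b,k}=\mathbb E_\theta[n_k(T)]$. By Markov's inequality, except with $Q$-probability at most $1/(4K|\Xi|)$,
$$\sum_bZ_{b-1}N_{b,k}\le4K|\Xi|\,\mathbb E_\theta[n_k(T)].\tag{6}$$

Under $Q$ and given $\mathcal F_{b-1}$, the variable $\log(Z_{b-1}/Z_b)$ is Gaussian with mean
$$d_b=\sum_kN_{b,k}\frac{(\mu_k(\theta)-\mu_k(\nu_b))^2}{2\sigma^2}$$
and variance $2d_b$. So $Z_b^{-1}\exp(-2\sum_{b'\le b}d_{b'})$ is a positive martingale of mean one. Let $\delta$ be the diameter of $\Xi$ in the maximum norm. By the maximal inequality, except with $Q$-probability at most $1/(4|\Xi|)$,
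$$Z_b^{-1}\le4|\Xi|\exp\big(\delta^2I_b(\theta)/\sigma^2\big)\quad\text{for all }b.\tag{7}$$

With $Q$-probability at least $1/2$, (6) and (7) hold for all $\theta$ and $k$. As $I_b(\theta)$ is non-decreasing in $b$, any such run satisfies (5) with $c=\max\{16K|\Xi|^2,\delta^2/\sigma^2\}$. □

**Lemma 2.** *Let $|\mathcal A|\ge2$, and let $\Xi\subset\mathbb R^K$ be a finite set of vectors with unique optimal arms. Assume that:*

- *every $l\in\mathcal A$ is optimal for some member of $\Xi$;*
- *every edge $k\to l$ has witnesses $\theta,\lambda\in\Xi$ with $\mu_k(\theta)=\mu_k(\lambda)$ and $k^*(\theta)=l\ne k^*(\lambda)$.*

*Take a policy using $B<B_{j+1}$ batches, where $j\ge0$. Let $M$ be its largest expected number of sub-optimal pulls over $\Xi$. Then $L_j(T)\le8c^2M$.*

*Proof.* The first pull is made without data, so $M\ge1/2$ and $cM\ge1$. Put $f(x)=cMe^{cx}$.

Choose vertices $a_1,\dots,a_{j+1}$ by following a longest walk, jumping back to its start, and repeating. If $p=\infty$, follow a cycle. Of the $j$ steps, $\lfloor j/(p+1)\rfloor$ are jumps and the others follow edges.

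Build the sequence $(\nu_b)$ from $j+1$ blocks. Block $i$ repeats a vector $\theta_i\in\Xi$ whose optimal arm is $a_i$.

- Block 1 has one batch, and so does each block reached by a jump.
- If the step $a_i\to a_{i+1}$ follows an edge, let $\theta_{i+1},\lambda_{i+1}$ be its witnesses. Block $i+1$ then has two batches.

The sequence has $2j+1-\lfloor j/(p+1)\rfloor=B_{j+1}-1\ge B$ batches. Take the run given by Lemma 1. Let $t_i$ be the number of pulls in the first $i$ blocks, so $t_0=0$ and $t_{j+1}=T$. Inequality (5) has two consequences.

(a) Through batch $b$, the arms other than $k^*(\theta)$ receive at most $f(I_{b-1}(\theta))$ pulls.

(b) If two members of $\Xi$ with different optimal arms both have $I_{b-1}\le x$, then at most $2f(x)$ pulls are made through batch $b$.

For a block with one batch, (b) gives $t_{i+1}\le2f(t_i)$.

Now let block $i+1$ have two batches. At the end of block $i$ we have $I(\theta_i)\le t_{i-1}$. By (a), the first batch of block $i+1$ has at most $f(t_{i-1})$ pulls of arms other than $a_i$. The two witnesses agree on $a_i$, so after this batch
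$$I(\theta_{i+1})\le t_i,\qquad I(\lambda_{i+1})\le t_i+f(t_{i-1}).$$
By (b), $t_{i+1}\le2f(t_i+f(t_{i-1}))$.

Put $x_0=0$ and $x_{i+1}=2f(2x_i)$. Since $f(x_{i-1})\le x_i$, induction gives $t_i\le x_i$. Thus $T\le x_{j+1}$, and Fact 1 with the constants $2cM$ and $2c$ completes the proof. □

## B Proofs for the Batch-C Algorithm

**Fact 2** (Hoeffding's inequality)**.** *The mean of $m$ independent $\sigma$-sub-Gaussian rewards exceeds its expectation by at least $r$ with probability at most $e^{-mr^2/(2\sigma^2)}$. The same bound holds for the lower tail.*

Batch sizes are fixed before the batch is sampled, so Fact 2 applies conditionally on the past. When $\theta$ has a unique optimal arm, we fix one $\epsilon$ that works for all its non-competitive arms. By the definition of these arms,
$$|x-\mu_{k^*}(\theta)|+r<\epsilon\implies\mathrm{Comp}_{k^*}(x,r)\subseteq\mathcal C(\theta).\tag{8}$$

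**Lemma 3.** *Let the final phase start with leader $a_0$. Its expected regret is $O(\log T)$ at every $\theta$. If $\theta$ has a unique optimal arm, the expected regret satisfies (2), and the expected number of pulls of non-competitive arms is $O(1+\Pr(a_0\ne k^*)\log^2T)$.*

*Proof.* We may assume that some arm is sub-optimal and that $T$ is large. Let $\mathcal E$ be the event that all means in steps 1–4 are within $r$ of the truth. There are at most $4K$ of them, so
$$\Pr(\mathcal E^c)\le8K\exp\big(-\tau^{1/4}/(2\sigma^2)\big)=o(\tau^{-2}).$$
Steps 1–5 always take $O(\tau^2)$ pulls. So $\mathcal E^c$ contributes $o(1)$ expected pulls to these steps.

*Steps 1–5 on $\mathcal E$.* The candidates in step 1 include all optimal arms. Since $2r<\Delta_{\min}$, the new leader $a$ is optimal. For a sub-optimal $k\in D$,
$$r<\Delta_k-7r\le y_a-y_k-5r\le\Delta_k-3r .$$
Hence $N_k\le(2\sigma^2/\Delta_k^2+o(1))\tau$, and
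$$z_k+\sqrt{2\sigma^2\tau/N_k}<\mu_k(\theta)+r+\Delta_k-3r\le z_a-r .$$
So $k$ is not kept. Also $\mathrm{Comp}_a(z_a,r)\subseteq\mathrm{Comp}_a(y_a,3r)\subseteq D\cup\{a\}$. Thus only optimal arms are kept, and these steps have regret at most $\sum_{k\in D}\Delta_kN_k+O(\sqrt\tau)$.

If the optimal arm is unique, (8) gives $D\subseteq\mathcal C(\theta)$. If moreover $a_0=k^*$, step 1 also pulls only competitive arms.

*Step 6.* Fix an optimal arm $k$. It is kept unless $|z_a-\mu_a(\theta)|>r$, or $k\in D$ and $z_k+\sqrt{2\sigma^2\tau/N_k}<\mu_k(\theta)$. These events have probability at most $2e^{-\tau^{7/4}/(2\sigma^2)}$ and $1/T$ respectively. The probability that $k$ is kept but a sub-optimal arm wins step 5 is at most $2Ke^{-\tau^2\Delta_{\min}^2/(8\sigma^2)}$. So step 6 has $O(1)$ expected sub-optimal pulls. □

**Lemma 4.** *Suppose either that the competitive rule is used and $\theta$ has a unique optimal arm, or that the graph rule is used and $\theta\in S$. Then the warm-up makes $O(1)$ expected pulls of non-competitive arms. Its last leader differs from $k^*$ with probability $o(\log^{-2}T)$.*

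*Proof.* Call stage $i$ *accurate* if all its means are within $r_i$ of the truth. This fails with probability at most $\eta_i=2(K+1)e^{-u_i^2/(2\sigma^2)}$.

We claim there is $r_0=r_0(\theta)>0$ such that an accurate stage with $r_i<r_0$ has two properties. It ends with leader $k^*$, and if it starts with leader $k^*$, it pulls only competitive arms.

For the competitive rule, $k^*$ is always a candidate in an accurate stage. The claim follows from (8) once $2r_0<\min\{\epsilon,\Delta_{\min}\}$.

For the graph rule, consider a non-edge $(a,l)$. For small $r$, the value $\mu_a(\theta)$ lies in $F_{n(r)}$ if $l=k^*$, and in $F'_{n(r)}$ otherwise. These sets are more than $2r$ apart, so an accurate mean points to $l$ exactly when $l=k^*$. There are finitely many pairs $(a,l)$, so one $r_0<\Delta_{\min}/2$ serves for all. If $(a,k^*)$ is a non-edge, which includes the case $a=k^*$, then $G=\{k^*\}$. Otherwise $G$ is the set of out-neighbours of $a$. This set contains $k^*$, which then becomes the leader. The claim follows.

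If $r_i<r_0$, stage $i+1$ pulls non-competitive arms only when stage $i$ or stage $i+1$ is inaccurate. The expected number of such pulls is at most
$$2(K+1)m_{i+1}\eta_i\le8(K+1)^2\exp\big(4u_i-u_i^2/(2\sigma^2)\big).$$
The $u_i$ are at least $1$ apart, so these terms have a sum bounded uniformly in $T$. Each remaining stage has $u_i\le\max\{e,e^{1/r_0}\}$, so those stages have bounded total length. Finally, $\eta_J=o(\log^{-2}T)$. □

**Proof of Theorem 1.** The warm-up makes at most $(K+1)Jm_J=o(\log T)$ pulls. Lemmas 3 and 4 then give DR and (2). The number of batches is at most $2J+7=2\log^*T+3$. □

**Proof of Theorem 2.** If $|\mathcal A|\le1$, run only the final phase, starting from the arm in $\mathcal A$ if there is one. Lemma 3 gives the result. Assume now that $|\mathcal A|\ge2$.

*Upper bound.* Use the graph rule. Lemmas 3 and 4 give BR and (2). Every two-batch stage moves the leader along an edge, so no $p+1$ consecutive stages all have two batches. The total is at most
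$$2J-\lfloor J/(p+1)\rfloor+7=\kappa_{\rm BR}\log^*T+O(1).$$

*Lower bound.* Take a family achieving BR for Gaussian rewards with $B(T)$ batches. Let $\tilde S_l$ be the set of all $\nu\in\mathbb R^K$ with unique optimal arm $l$ and $\sup_T\mathbb E_\nu[\mathrm{Reg}(T)]<\infty$. Then $\tilde S_l\supseteq S_l$.

For fixed $T$, the expected regret is continuous in $\nu$, because Gaussian laws are continuous in total variation. So $\tilde S_l$ is the intersection of an open set and an $F_\sigma$ set, and is $\sigma$-compact.

For an edge $k\to l$, the sets $\mu_k(\tilde S_l)$ and $\mu_k(\bigcup_{l'\ne l}\tilde S_{l'})$ are therefore $F_\sigma$. By Definition 1 they intersect, which gives witnesses for the edge. These witnesses, together with one point of each nonempty $S_l$, form a set $\Xi$ as in Lemma 2. On this set $M$ is bounded uniformly in $T$.

Let $j\ge0$ be least with $B(T)<B_{j+1}$. Lemma 2 gives $L_j(T)=O(1)$, so $j\ge\log^*T-O(1)$. For large $T$ it follows that $B(T)\ge B_j\ge\kappa_{\rm BR}\log^*T-O(1)$. □

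**Proof of Theorem 3.** The lower bound follows from Lemma 2 with $\Xi=\Theta$, using (1).

For the upper bound we may assume $T\ge2$ and $j\le\log^*T$, since $L_j(T)=1$ for $j\ge\log^*T$. Write $L_h=L_h(T)$. Let $\gamma$ be the smallest nonzero difference among the numbers $\mu_k(\theta)$, and put $A=36\sigma^2/\gamma^2$. Use the following policy, stopped if time runs out.

1. Pull each arm of $\mathcal A$ exactly $\lceil AL_j\rceil$ times, and make the empirically best the leader. Give this step the index $j$.
2. For $h=j-1,\dots,1$, run a stage of size $\lceil AL_h\rceil$ and radius $\gamma/3$ with the competitive rule.
3. Pull the leader until time $T$. Give this step the index $0$.

An interval of radius $\gamma/3$ contains at most one value of $\mu_a$. So by (1), every two-batch stage moves the leader along an edge. The number of batches is at most
$$2+2(j-1)-\lfloor(j-1)/(p+1)\rfloor=B_j .$$

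The step with index $h\ge1$ has a mean that is off by more than $\gamma/3$ with probability $O(e^{-2L_h})$. If there is no such mean, the step ends with leader $k^*$. Since $\Theta=S$, such an accurate stage has no regret if it starts with leader $k^*$.

The step with index $h$ has length $O(L_h)$. So the expected regret is at most
$$O(L_j)+\sum_{h=1}^jO\big(L_{h-1}e^{-2L_h}\big)\le O(L_j)+\sum_{h=1}^jO\big(e^{-L_h}\big)=O(L_j).$$
Here we used $L_{h-1}\le e^{L_h}$, and that the $L_h$ with $h<\log^*T$ are at least $1$ apart. □

## C Proofs for the Batch-int Algorithm

In this appendix $\Theta$ is finite with unique optimal arms.

**Lemma 5.** *If a family achieves DR for Gaussian rewards using $B(T)$ batches, then $H(B(T))\ge\log^*T-O(1)$.*

*Proof.* Choose $M\ge1$ so that, at every $\theta$ and for all large $T$, each non-competitive arm has at most $M$ expected pulls and the sub-optimal arms together have at most $M\log T$.

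Write $B=B(T)$, and suppose $h=H(B)$ is finite. Apply Lemma 1 with $\Xi=\Theta$ to a sequence $\lambda_1,\dots,\lambda_B$ of height $h$. Put $x_0=0$, $x_{i+1}=KcMe^{cx_i}$ and $x_\infty=\infty$. We show by induction on $b$ that
$$\sum_{b'\le b}N_{b',k}\le x_{s_b(k)}/K,\qquad I_b(\theta)\le x_{\ell_b(\theta)} .$$

The second bound holds for $b=0$. The first is trivial if $s_b(k)=\infty$. Otherwise it follows from (5), applied to a parameter attaining the minimum in (3), and the second bound for $b-1$.

For the second bound, let $b'\le b$ be the last batch with $\mu_k(\theta)\ne\mu_k(\lambda_{b'})$. Arm $k$ contributes at most $x_{s_{b'}(k)}/K\le x_{\ell_b(\theta)}/K$ to $I_b(\theta)$, and nothing if there is no such batch. Summing over $k$ completes the induction.

Two parameters with different optimal arms have final level at most $h$. Each arm is sub-optimal for one of them, so (5) gives
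$$T\le2cM(\log T)e^{cx_h}\le2x_{h+1}\log T .$$
For large $T$ this implies $\log T\le x_{h+1}$, and hence $T\le x_{h+2}$. By Fact 1, $L_{h+1}(T)=O(1)$. □

**Lemma 6.** *Batch-int achieves DR and satisfies (2).*

*Proof.* Let $\hat\ell_b$ and $\hat s_b$ be the algorithm's quantities in batch $b$, and let $\lambda_b$ minimize $\hat\ell_b$. Define $\ell_b$ and $s_b$ from this sequence by (3). We claim that $\hat\ell_b\ge\min\{J,\ell_b\}$.

If this holds for $b-1$, then $\hat s_b\ge\min\{J,s_b\}$. Suppose $\mu_k(\theta)\ne\mu_k(\lambda_b)$. One of these two values differs from $v_k$, so
$$\hat\ell_b(\theta)=\max\{\hat\ell_b(\theta),\hat\ell_b(\lambda_b)\}\ge\hat s_b(k).$$
This proves the claim. At the end of the warm-up the sequence has height at least $J$. So all parameters with $\hat\ell<J$ have the same optimal arm.

Let $\theta$ be the true parameter, and let $\gamma>0$ bound from below the distance between distinct values of any $\mu_k$. Its final level can equal $i\ge1$ only if, for some arm, the mean of the first $m_i$ rewards is off by at least $\gamma/2$. This has probability at most $\zeta_i=2K\exp(-u_i^4\gamma^2/(8\sigma^2))$.

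If the final level is $i$, each non-competitive arm has at most $m_{\min\{i+1,J\}}$ pulls. Its expected number of pulls is therefore at most
$$m_1+\sum_{i=1}^J2e^{4u_i}\zeta_i=O(1).$$
The leader can be wrong only if $\hat\ell(\theta)=J$, which has probability $o(\log^{-2}T)$. The warm-up makes at most $Km_J=o(\log T)$ pulls. Lemma 3 completes the proof. □

It remains to find the growth rate of $H$. For $X\subseteq\Theta$ and $\lambda\in\Theta$, define
$$\psi_\lambda(X)=\Big\{\theta\in\Theta:\mu_k(\theta)=\mu_k(\lambda)\text{ for all }k\in\textstyle\bigcap_{\xi\in X}\mathcal C(\xi)\Big\}.$$
This map is increasing in $X$, its value contains $\lambda$, and $\psi_\lambda(\emptyset)=\{\lambda\}$.

A *stack* is a list $X^0\supseteq\dots\supseteq X^n$ of nonempty sets, with $X^d=\emptyset$ for $d>n$. A *move* chooses $\lambda\in X^0$, finds the largest $i$ with $\lambda\in X^i$, and replaces the stack by
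$$\big(\psi_\lambda(X^0),\dots,\psi_\lambda(X^{i+1})\big).$$

**Lemma 7.** *A sequence $\lambda_1,\dots,\lambda_b$ has finite height exactly when it is a sequence of moves from the stack $(\Theta)$ that ends with $X^0$ ambiguous. Its height is then $b-\max\{d:X^d\text{ is ambiguous}\}$.*

*Proof.* Put $U_b(j)=\{\theta:\ell_b(\theta)\le j\}$ and $A_b(j)=\{k:s_b(k)>j\}$. For $j\ge0$, (3) gives three facts.

- $A_b(j)=\bigcap_{\xi\in U_{b-1}(j-1)}\mathcal C(\xi)$.
- $A_b(j)$ increases with $b$.
- $\theta\in U_b(j)$ exactly when $\theta$ agrees with $\lambda_{b'}$ on $A_{b'}(j)$ for all $b'\le b$.

If $\lambda_b\in U_{b-1}(j)$, agreement with $\lambda_b$ on $A_b(j)$ implies all the earlier agreements. If $\lambda_b\notin U_{b-1}(j)$, it contradicts one of them. Therefore
$$U_b(j)=\begin{cases}\psi_{\lambda_b}(U_{b-1}(j-1))&\text{if }\lambda_b\in U_{b-1}(j),\\ \emptyset&\text{otherwise.}\end{cases}$$
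This also holds for $j<0$.

Put $X_b^d=U_b(b-d)$. Then $X_b^d=\psi_{\lambda_b}(X_{b-1}^d)$ if $\lambda_b\in X_{b-1}^{d-1}$, and $X_b^d=\emptyset$ otherwise. Initially $X_0^d=\Theta$ for $d\le0$ and $X_0^d=\emptyset$ for $d>0$. By induction, $X_b^d=X_b^0$ for all $d\le0$.

If $\lambda_b\notin X^0_{b-1}$, all the sets become empty and stay empty. Otherwise the recursion is exactly a move. The formula for the height follows. □

Let $\Phi(d)$ be the least number of moves from $(\Theta)$ after which $X^d$ is ambiguous, or $\infty$ if this never happens. The sets in a stack are nested, so $\Phi$ is non-decreasing.

**Lemma 8.** *Either $\Phi(d)=\infty$ for large $d$, or $\Phi(d)=\rho d+O(1)$ for a rational $\rho\ge1$.*

*Proof.* Consider a stack with $n\ge i\ge1$. A move keeps $X^i$ nonempty exactly when $\lambda\in X^{i-1}$. In that case it acts on $(X^{i-1},\dots,X^n)$ just as it would if this list were the whole stack. We use this to cut a sequence of moves into independent pieces.

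Define a finite weighted graph whose vertices are the stacks of two sets.

- There is an edge from $v$ to $v'$ if some moves turn $v$ into a stack of three sets whose last two form $v'$. Its weight is the least number of moves that do so.
- A vertex is *initial* if it arises from $(\Theta)$ in one move.
- The *final cost* of $v$ is the least number of moves from $v$ after which the second set is ambiguous.

Take a sequence of moves from $(\Theta)$ that ends with $X^d$ ambiguous, where $d\ge1$. For $1\le i\le d$, let $t_i$ be the first time from which $X^i$ stays nonempty. A move adds at most one set, so at time $t_i$ the stack ends with $X^i$. In particular $1=t_1<\dots<t_d$.

Let $v_i=(X^{i-1},X^i)$ at time $t_i$. By the first paragraph, $v_1,\dots,v_d$ is a walk from an initial vertex, and its $i$th edge has weight at most $t_{i+1}-t_i$. The final cost of $v_d$ is at most the number of moves after $t_d$.

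Conversely, the moves realizing the edges of any such walk can be concatenated. So $\Phi(d)-1$ is the least value of total weight plus final cost, over walks with $d-1$ edges from an initial vertex.

Keep only the vertices lying on a walk from an initial vertex to one of finite final cost. If no cycle remains, then $\Phi(d)=\infty$ for large $d$.

Otherwise let $\rho$ be the least mean weight of a remaining cycle. It is rational and at least $1$. Splitting a walk into cycles and a simple path gives $\Phi(d)\ge\rho d-O(1)$. Repeating a best cycle gives $\Phi(d)\le\rho d+O(1)$ along an arithmetic progression of $d$, and monotonicity extends this to all $d$. □

**Proof of Theorem 4.** Suppose first that $\Phi(d)=\infty$ for large $d$. By Lemma 7, every finite $H(b)$ equals $b-O(1)$. Since $H$ is non-decreasing, either $H(b)=\infty$ for large $b$, or $H(b)=b-O(1)$ for all $b$. These cases give $\kappa_{\rm DR}=0$ and $\kappa_{\rm DR}=1$.

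Now suppose $\Phi(d)=\rho d+O(1)$. A sequence of length $b$ and height $b-d$ has $\Phi(d)\le b$. Hence $H(b)\ge(1-1/\rho)b-O(1)$. For the least $d$ with $\Phi(d)\ge b$,
$$H(b)\le H(\Phi(d))\le\Phi(d)-d=(1-1/\rho)b+O(1).$$
Lemma 5, applied to the policies of Theorem 1, forces $1-1/\rho\ge1/2$. Thus
$$\kappa_{\rm DR}=\frac{\rho}{\rho-1}\in\mathbb Q\cap(1,2].\tag{9}$$

In every case, Lemma 5 gives the lower bound on the number of batches. Lemma 6 gives the upper bound, since Batch-int uses
$$\min\{b:H(b)\ge J\}+7=\kappa_{\rm DR}\log^*T+O(1)$$
batches. □

**Proof of Theorem 5.** A one-point structure gives the value $0$, and the inventory example with $K=2$ gives $1$. For the other values, take the cycle of groups from Section 6.

By (4), $S$ is the set of twins. No two twins have the same mean on any arm. So the confusion graph has no edges, and $\kappa_{\rm BR}=1$.

We next compute $\psi$ from (4). Every $\mathcal C(y)$ with $y\in\Gamma_g$ consists of arms of group $g$. It includes an arm $o_{x'}$, whose only repeated value is on $W_{g+1,1}$. The arms competitive throughout $W_{g,i}$ are $e_{g,i},\dots,e_{g,q_g-1}$. Consequently:

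- For $y\in\Gamma_g$, the set $\psi_\lambda(\{y\})$ is $W_{g+1,1}$ if $\lambda$ lies in that set, and is $\{\lambda\}$ otherwise.
- For $i<q_g$, the set $\psi_\lambda(W_{g,i})$ is whichever of $W_{g,i+1}$ and $W_{g+1,1}$ contains $\lambda$, and is $\{\lambda\}$ if neither does.
- $\psi_\lambda(W_{g,q_g})=\psi_\lambda(\Theta)=\Theta$.

Every stack reached from $(\Theta)$ consists of copies of $\Theta$, then at most one set $W_{g,i}$, then singletons. To check this by induction, let $Y$ be the first set different from $\Theta$, which may be empty. If $\lambda\notin Y$, the new stack ends with $\psi_\lambda(Y)$. If $\lambda\in Y\subseteq\Gamma_g$, then $\lambda\notin W_{g+1,1}$, so every set after $\psi_\lambda(Y)$ in the new stack is $\{\lambda\}$.

Call a move a *gain in group $g$* if it is made when $Y=W_{g,q_g}$. A gain adds one copy of $\Theta$, and leaves $Y$ empty or a singleton in $\Gamma_g$. Any other move replaces $Y$ by $\psi_\lambda(Y)\ne\Theta$. Making $X^d$ ambiguous needs at least $d-1$ gains, and $d$ gains suffice.

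The set $W_{g,i+1}$ arises only from $W_{g,i}$. The set $W_{g,1}$ arises only from a nonempty subset of $\Gamma_{g-1}$. So successive gains in groups $g$ and $g'$ are at least $q_{g'}+1$ moves apart, and at least $q_{g'}+2$ moves apart unless $g'=g+1$.

Any $t$ consecutive numbers $q_g$ have a sum within $1$ of $t\beta$. Split the gains into maximal strings in consecutive groups. A string of $t$ gains takes at least $t(\beta+1)-1$ moves, and every string after the first takes one move more than this. Hence $\Phi(d)\ge(\beta+1)d-O(1)$.

Conversely, play $x_{0,0}$ once, and then play $x_{g,0}$ for $q_g+1$ moves, for $g=1,2,\dots$ in turn. Each of these blocks ends with a gain, so $\Phi(d)\le(\beta+1)d+O(1)$.

Thus $\rho=\beta+1$, and (9) gives $\kappa_{\rm DR}=1+1/\beta$. As $\beta$ ranges over the rationals in $[1,\infty)$, this takes every rational value in $(1,2]$. □
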